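# Learning a Linear Separator from Example Pairs and One Label: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that data arrives in pairs of points, and that the two points of a pair are drawn independently from the same side of an unknown linear separator. Balcan and Blum showed that the separator can then be learned in polynomial time from unlabeled pairs and a single labeled example. Their proof combines outlier removal, a random weak predictor, a reduction to learning with noise, and a noise-tolerant halfspace learner. We give a proof that uses none of these. The algorithm is one run of the shallow-cut ellipsoid method, and beyond that method the analysis needs only Cramer's rule and elementary probability. As in the original result, no margin is assumed and the points have bounded bit length $b$. The output is a linear separator with error at most $\epsilon$ with probability at least $1-\delta$. The time and the number of unlabeled pairs are polynomial in the dimension, $b$, $1/\epsilon$ and $1/\delta$.

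## 1 Introduction

Unlabeled data often tells us that two objects have the same label without telling us which label it is. This is the information that co-training [6] exploits. The main algorithmic result of Balcan and Blum [1, Theorem 4] (see also [2]) shows how far it can go. If the target is a linear separator, and the two points of each example are independent given the label, then a polynomial-time learner needs only one labeled example.

The difficulty is that the examples supply constraints of only one kind. Each says that two points belong together, and a constant function satisfies all of them. The proof in [1] gets around this in four stages. It removes outliers and rescales the data [4, 13]. It shows that a random halfspace then has a fair chance of being a weak predictor. It passes many such halfspaces through the reduction of [6] to the noise-tolerant learner of [4]. Finally, it selects among the resulting hypotheses. Most of the work is inside the cited results.

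Our aim is a direct proof. We learn to predict whether two points have the same label, which is a linear problem in the matrix $ww^T$, where $w$ is the target weight vector. We keep an ellipsoid of candidate matrices. Call a pair of points *doubtful* unless the center of the ellipsoid predicts "same label" with some room to spare. There are three ways to shrink the ellipsoid.

- A doubtful example gives a shallow cut. So we may suppose that examples are almost never doubtful.

- Now form *shuffled* pairs, taking the two points from different examples. If these too are rarely doubtful, then comparing a weighted average over examples with the same average over shuffled pairs gives a cut.

- Otherwise we have many doubtful shuffled pairs. With high probability their two points have opposite labels, and hence so do the partners of those points. The partners are fresh pairs known to have opposite labels, and a mistake on any of them gives a cut.

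If no cut is found, the center is a good predictor, and one label finishes the job.

**Relationship to earlier work.** The noise-tolerant learner used in [1] can be replaced by later ones, based on the rescaled perceptron [14] or on Forster transforms [11]. That substitution still leaves the weak predictor, the reduction and the selection stage. Blum and Mansour [5] relax the independence assumption, but they require an inverse-polynomial margin and a center of mass at the origin, so their result does not imply the theorem considered here.

Several of our ingredients are borrowed. Using one point of an example to label its partner is the idea of Blum and Mitchell [6]. Comparing related pairs with unrelated data is familiar from similarity-based and contrastive learning [3, 17]. Passing to outer products is a standard linearization, which to our recollection also appears in [5]. Cutting-plane methods for noisy halfspaces go back to Cohen [9], and estimating a cut in the norm given by the current body appears in [15].

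The closest technique is *inverse-margin reweighting*, developed for Massart noise [7, 8, 10, 12]. Our second cut is a one-sided form of the one in [7, Lemma 1]. The weights in that cut are unbounded, and the PAC learners that use it control them by a margin assumption [7, 12] or by a separate rescaling procedure [8]. What we believe is new is that for example pairs neither is needed: an example whose weight is too large is itself a shallow cut.

**Outline of results.** Section 2 gives the model and states the form of the ellipsoid method that we use. Section 3 gives the algorithm and proves the theorem. The proof includes separators that miss the origin and very unbalanced targets, two cases that the sketch in [1] sets aside for convenience.

## 2 A Formal Framework

Points are rational vectors described by at most $b$ bits, and they are labeled $\pm1$ by an unknown linear separator $c^*$. There are finitely many such points, so we may move the threshold of $c^*$ off all of them without changing any label. We then append a coordinate equal to $1$ to each point and clear its denominators. Thus we may assume that the instance space is a set $X\subseteq\mathbb Z^n$, $n\ge2$, with coordinates at most $2^b$ in absolute value, and that some $w$ satisfies $c^*(x)\,w\cdot x\ge1$ for all $x\in X$. A homogeneous separator in the new coordinates is a linear separator in the old ones. We set $\operatorname{sign}(0)=+1$.

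Let $D_+$ and $D_-$ be arbitrary distributions on the positive and the negative points. An *example* $(x,x')$ is generated by choosing a label $\ell$ with probability $p_\ell$, and then drawing $x$ and $x'$ independently from $D_\ell$. A *labeled example* also reveals $\ell$. Each point of an example has distribution $D=p_+D_++p_-D_-$, and $err(h)=\Pr_{x\sim D}[h(x)\ne c^*(x)]$.

Write $P$ for the distribution of an example, and $U=D\times D$ for that of a shuffled pair. A pair is *pure* if its two labels agree and *mixed* otherwise. Directly from the definitions,

$$U(x,y)=p_\ell\,P(x,y)\ \text{ on pure pairs of label }\ell,\qquad P(x,y)=0\ \text{ on mixed pairs.}\tag{1}$$

We view $n\times n$ matrices as vectors in $\mathbb R^d$, where $d=n^2$, with Euclidean length $|\cdot|$.

**Definition 1** *For $x,y\in X$ let $x\circ y=(xy^T+yx^T)/2$. The pair error of a matrix $M$ is*
$$perr(M)=\Pr_{(x,y)\sim U}\big[\operatorname{sign}(M\cdot(x\circ y))\ne c^*(x)c^*(y)\big].$$

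Note that $ww^T\cdot(x\circ y)=(w\cdot x)(w\cdot y)$. In particular, $x\circ y\neq0$.

**Definition 2** *Let $B=n2^b$ and $R=B^{2n+4}$. The set of correct matrices is*
$$K=\{W:\ |W|\le R,\ \ c^*(x)c^*(y)\,W\cdot(x\circ y)\ge0\ \text{ for all }x,y\in X\}.$$

The set $K$ contains $0$, and it also contains a ball of radius $1$. Indeed, by Cramer's rule, a basic solution $w$ of the system $c^*(x)\,w\cdot x\ge1$ has coordinates at most $n!\,2^{bn}\le B^n$ in absolute value. Since $|x\circ y|\le B^2$, the unit ball around $B^2ww^T$ lies in $K$.

An ellipsoid $E=\{W:(W-M)^TA^{-1}(W-M)\le1\}$ with center $M$ defines an inner-product norm
$$\|g\|=\sqrt{g^TAg}=\max_{W\in E}|g\cdot(W-M)|.$$

**Definition 3** *A cut is a nonzero rational vector $g$. It is valid for $K$ at $E$ if $g\cdot(W-M)\ge-\|g\|/(2d)$ for all $W\in K$.*

We use one outside result.

**Fact (shallow-cut ellipsoid method [16, Section 3.3])** *Given integers $d,R\ge2$, there are an explicit $T=\mathrm{poly}(d,\log R)$ and a polynomial-time update rule with the following properties. Let $E_1$ be the ball of radius $R$ around $0$ in $\mathbb R^d$. For $t\le T$, let the rule compute $E_{t+1}$ from $E_t$ and an arbitrary cut $g_t$. Then each $E_t$ is an ellipsoid described by $\mathrm{poly}(d,\log R)$ bits, and $E_{T+1}$ has smaller volume than a unit ball. If a convex set $K$ lies in $E_1$, and $g_s$ is valid for $K$ at $E_s$ for all $s\le t$, then $K\subseteq E_{t+1}$.*

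Apart from rounding, this is the following calculation. Change coordinates so that $E_t$ is the unit ball and $g_t=e_1$, and put $\sigma=1/(2d)$. The points $v$ that must be kept have $-\sigma\le v_1\le1$, so they lie in the ellipsoid $|v|^2+\sigma(v_1-1)(v_1+\sigma)\le1$. Completing the square shows that its volume, relative to the ball, is at most $(1+5\sigma^2/4)^{d/2}(1+\sigma)^{-1/2}\le e^{-1/(16d)}$.

## 3 Algorithmic results

**Theorem 1** *In the model of Section 2, there is an algorithm that, given $\epsilon,\delta\in(0,1)$, outputs a linear separator $h$ such that $err(h)\le\epsilon$ with probability at least $1-\delta$. It uses one labeled example. Its running time and its number of unlabeled examples are polynomial in $n$, $b$, $1/\epsilon$ and $1/\delta$.*

This is Theorem 4 of [1] with the parameters written out. There, $b$ enters through outlier removal, and $1/\delta$ enters because the one labeled point must avoid the error region of the hypothesis.

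### 3.1 The algorithm

We may take $\epsilon$ and $\delta$ to be reciprocals of integers. Set
$$\gamma=\frac{\epsilon\delta}{4},\qquad m=\frac{520\,Td^2}{\gamma^2\delta}.$$

We run the ellipsoid method for at most $T$ rounds. Let $E$ be the current ellipsoid and $M$ its center. Call a pair $(x,y)$ *doubtful* if
$$M\cdot(x\circ y)\le\|x\circ y\|/(2d).$$
Define $\phi(x,y)=0$ for doubtful pairs, and $\phi(x,y)=(x\circ y)/\big(M\cdot(x\circ y)\big)$ for all other pairs. Then $\|\phi\|\le2d$ always, and $M\cdot\phi=1$ on pairs that are not doubtful.

A round consists of the following steps, and it ends as soon as a cut is made.

1. Draw $m^2$ examples. If one of them, $(x,x')$, is doubtful, cut with $g=x\circ x'$.

2. Draw $2m$ more examples $(x_i,x_i')$ and $(y_i,y_i')$, $1\le i\le m$. Let $I=\{i:(x_i,y_i)\text{ is doubtful}\}$. If $|I|<\gamma m/2$, cut with
$$g=\frac1m\sum_{i=1}^m\Big((1-\gamma)\,\phi(x_i,x_i')-\phi(x_i,y_i)\Big).$$

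3. If $M\cdot(x_i'\circ y_i')\ge0$ for some $i\in I$, cut with $g=-x_i'\circ y_i'$.

4. Stop and return $M$.

If all $T$ rounds end in cuts, return $M=0$. Finally, draw one labeled example, with first point $x_0$ and label $\ell_0$, and output the linear separator
$$h(x)=\ell_0\operatorname{sign}\big(M\cdot(x_0\circ x)\big).$$

Whenever Step 2 cuts, its vector satisfies
$$g\cdot M\le(1-\gamma)-(1-|I|/m)<-\gamma/2,\tag{2}$$
so all three cuts are nonzero. They are rational vectors of polynomial bit length, and testing whether a pair is doubtful takes a sign test and a comparison of rational squares. So the time and sample bounds hold on every run.

### 3.2 Analysis

The three lemmas concern a single round, conditioned on all earlier rounds. We regard all $m^2+2m$ examples of the round as drawn in advance. Let $\alpha$ be the probability under $P$ that a pair is doubtful. We use the inequality $(1-a)^k\le1/(ak)$ for $0<a\le1$ and $k>0$.

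**Lemma 1** *Except with probability $1/m$, the following holds: if Step 1 makes no cut, then $\alpha\le\gamma$ and $(x_i,y_i)$ is mixed for every $i\in I$.*

**Proof:** If $\alpha>\gamma$, then Step 1 makes no cut with probability at most $1/(\gamma m^2)\le1/m$. Suppose $\alpha\le\gamma$. Each $(x_i,y_i)$ has distribution $U$, so by (1) it is both pure and doubtful with probability at most $\alpha$. These pairs are independent of the sample in Step 1, so the statement fails with probability at most $m\alpha(1-\alpha)^{m^2}\le1/m$. ∎

Next we show that the algorithm is unlikely to stop too early.

**Lemma 2** *If the center $M$ has $perr(M)>2\gamma$, then the round reaches Step 4 with probability at most $3/(\gamma^2m)$.*

**Proof:** Let $\beta$ be the probability under $U$ that $(x,y)$ is mixed and $M\cdot(x\circ y)\ge0$. A pure pair on which $M$ errs is doubtful, so (1) gives $perr(M)\le\alpha+\beta$.

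Condition on the sample in Step 1 and on all the points $x_i,y_i$. These determine whether Step 3 is reached and whether the statement of Lemma 1 holds. Suppose both happen. Then $\beta>\gamma$, $|I|\ge\gamma m/2$, and $(x_i,y_i)$ is mixed for every $i\in I$.

By independence given the label, the pairs $(x_i',y_i')$ for $i\in I$ are independent, and each consists of independent draws from $D_+$ and $D_-$, in some order. Since $\circ$ is symmetric, each satisfies the condition of Step 3 with probability $\beta/(2p_+p_-)>\gamma$. The probability that none does is at most $(1-\gamma)^{\gamma m/2}\le2/(\gamma^2m)$. Adding the $1/m$ from Lemma 1 gives the bound. ∎

It remains to check the cuts. Only the cut of Step 2 needs the two classes to be reasonably balanced.

**Lemma 3** *If $p_+,p_-\le1-\gamma$ and $K\subseteq E$, then the round makes an invalid cut with probability at most $257d^2/(\gamma^2m)$.*

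**Proof:** Let $W$ range over $K$. A cut in Step 1 has $g\cdot W\ge0$ and $g\cdot M\le\|g\|/(2d)$, so it is valid. Outside the exceptional event of Lemma 1, a cut in Step 3 comes from a mixed pair. It then has $g\cdot W\ge0\ge g\cdot M$, so it too is valid.

Now let $g$ be the average in Step 2, whether or not it is used, and let $\bar g$ be its expectation. Then
$$\bar g\cdot W=\sum_{(x,y)\text{ not doubtful}}\big((1-\gamma)P(x,y)-U(x,y)\big)\,\frac{W\cdot(x\circ y)}{M\cdot(x\circ y)}\ \ge\ 0.$$
Indeed, the denominators are positive, so by (1) both factors of a term are nonnegative on a pure pair, and both are nonpositive on a mixed pair.

The vector $g$ is an average of $m$ i.i.d. vectors of norm at most $4d$, so $\mathbf E\|g-\bar g\|^2\le16d^2/m$. By Markov's inequality, $\|g-\bar g\|\le\gamma/4$ except with probability $256d^2/(\gamma^2m)$. When this bound holds, since both $W$ and $0$ lie in $E$,
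$$|(g-\bar g)\cdot W|\le|(g-\bar g)\cdot(W-M)|+|(g-\bar g)\cdot(0-M)|\le\gamma/2$$
for every $W\in K$. If Step 2 cuts, then (2) gives $g\cdot W\ge-\gamma/2>g\cdot M$, and the cut is valid. Adding the two failure probabilities gives the bound. ∎

**Proof of Theorem 1:** Over all $T$ rounds, the failures in Lemmas 2 and 3 have total probability at most $260\,Td^2/(\gamma^2m)=\delta/2$. Suppose that none occurs. We claim that the returned matrix has $perr(M)\le2\gamma$.

If it was returned in Step 4, this is Lemma 2. Otherwise $T$ cuts were made and $M=0$. If both $p_+$ and $p_-$ were at most $1-\gamma$, then Lemma 3 and induction would give $K\subseteq E_{T+1}$, which is impossible because $K$ contains a unit ball. So one class has probability less than $\gamma$, and $perr(0)=2p_+p_-\le2\gamma$.

Finally, $x_0\sim D$ is independent of $M$, and $h$ errs on $x$ exactly when $M$ errs on $(x_0,x)$. Hence $\mathbf E_{x_0}[err(h)]=perr(M)\le\epsilon\delta/2$. By Markov's inequality, $err(h)>\epsilon$ with probability at most $\delta/2$. The total failure probability is at most $\delta$. ∎

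## 4 Conclusions

We have proved the Balcan–Blum theorem with a single cutting-plane loop. One test, whether a pair is doubtful, serves all three cuts. A doubtful example is a shallow cut, a doubtful shuffled pair leads to a noise-free mixed pair, and the pairs that are not doubtful have weights small enough to average. The polynomial bounds are large, and we claim no gain in efficiency.

Independence given the label is used in two places: in (1), and in treating partners as fresh draws in Lemma 2. It would be interesting to know whether a similar argument can remove the margin and centering assumptions from the weak-dependence result of [5].
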